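# MAX-MIN RESOURCE SHARING WITH AN ARBITRARILY SMALL POWER OF 1/ε IN THE LEADING TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized price-directive algorithm for max-min resource sharing with $M$ nonnegative concave constraints. For every fixed $\alpha>0$ there is a constant $C$ such that the algorithm finds $\varepsilon$-approximate primal and dual solutions in an expected $O(M\varepsilon^{-\alpha}\ln^3M+\varepsilon^{-C})$ coordination steps and $O(M^2\varepsilon^{-\alpha}\ln^4M+\varepsilon^{-C})$ operations. The block solver must be memoryless, and either exact or accurate to a relative tolerance of $(\varepsilon/\ln M)^C$. Both bounds are independent of the width. Potential reduction needs about $M^2\varepsilon^{-2}$ operations, and cutting-plane methods about $M^3$. For $\varepsilon\ge M^{-1/C}$, our algorithm combines nearly linear amortized work per step with a number of steps that is optimal up to a factor $O(\varepsilon^{-\alpha}\ln^3M)$.

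**AMS subject classification.** 68Q25, 68W20, 90C05, 90C06, 90C25.

**Key words.** Approximation algorithm; Covering problem; Cutting plane; Gibbs sampler; Lagrangian decomposition; Resource sharing

## 1. Introduction.

Let $B$ be a nonempty convex compact set, and let $f:B\to\mathbb R^M_+$ have continuous concave components. The *max-min resource sharing* problem is

$$(\mathcal P)\qquad \lambda^*=\max\{\lambda\mid f(x)\ge\lambda e,\ x\in B\},$$

where $e$ is the all-ones vector. We assume $\lambda^*>0$ and $M\ge3$. For linear $f$ this is fractional covering with implicitly given columns. By duality, $\lambda^*$ is the minimum of

$$\Lambda(p)=\max\{p^Tf(x)\mid x\in B\}$$

over the unit simplex $P$. For $\varepsilon\in(0,1/2]$ we wish to solve both

$$(\mathcal P_\varepsilon)\qquad\text{find }x\in B\text{ with }f(x)\ge(1-\varepsilon)\lambda^*e,$$

$$(\mathcal D_\varepsilon)\qquad\text{find }p\in P\text{ with }\Lambda(p)\le(1+\varepsilon)\lambda^*.$$

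The data are accessible only through an *approximate block solver*:

$$\mathcal{ABS}(p,t):\quad\text{return }\hat x\in B\text{ and }f(\hat x),\text{ where }p^Tf(\hat x)\ge(1-t)\Lambda(p).$$

One call is a *coordination step*. In a block-angular problem it splits into independent calls for the individual blocks. We assume that the solver is *memoryless*: its answer depends only on $p$ and, possibly, on fresh random bits. The point $x$ is output as a convex combination of block solutions. An *operation* is an arithmetic operation or comparison on reals, an evaluation of $\exp$ or $\ln$, or the generation of a uniform random number.

Grigoriadis, Khachiyan, Porkolab and Villavicencio [11] solve $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ in $O(M(\varepsilon^{-2}+\ln M))$ steps with $t=\Theta(\varepsilon)$ and nearly linear work per step. They also observe that $M$ steps are necessary. The factor $\varepsilon^{-2}$ is shared by the related potential reduction methods [8, 10, 20]. Cutting-plane methods need only about $M$ steps, but the fastest of them spend about $M^2$ operations on each [12, 16, 19]. To our knowledge, the best published bound on the coordinator's work is therefore $M^2\min\{\varepsilon^{-2},M\}$, up to logarithmic factors.

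We show that no fixed power of $1/\varepsilon$ is needed in the leading term. For every $\alpha\in(0,1)$ there is a constant $C=2^{O(1/\alpha)}$ such that, if $t\le(\varepsilon/\ln M)^C$, both problems can be solved in an expected

$$(1.1)\qquad O(M\varepsilon^{-\alpha}\ln^3M+\varepsilon^{-C})\text{ steps}\quad\text{and}\quad O(M^2\varepsilon^{-\alpha}\ln^4M+\varepsilon^{-C})\text{ operations}.$$

The additive terms are absorbed when $\varepsilon\ge M^{-1/C}$. In that range the total work exceeds the cost of writing down $M$ price vectors by a factor of only $O(\varepsilon^{-\alpha}\ln^4M)$. We claim no improvement for much smaller $\varepsilon$.

Earlier improvements on $\varepsilon^{-2}$ with cheap iterations use stronger access to the data. Bienstock and Iyengar [4] obtain a $1/\varepsilon$ rate with quadratic subproblems. For an explicit matrix, about $1/\varepsilon$ matrix-vector products are sufficient, and for deterministic methods necessary [6]. The result closest in form to (1.1) is that of Koufogiannakis and Young [14], where $\varepsilon$ appears only in a lower-order term, but the whole matrix must be given. The $\varepsilon^{-2}$ lower bound of Klein and Young [13] applies only below $M^{1/2}$ steps, so it does not conflict with (1.1).

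Our method is a variant of the center-of-gravity method with random sampling (cf. [2]). It rests on two observations.

First, the localization measure can be designed so that a sample costs only $M\,\mathrm{poly}(\varepsilon^{-1}\ln M)$ operations, although the stored cuts form a dense matrix. This cost is affordable if cuts arrive in large batches.

Second, a batch of independent random cuts makes progress proportional to its size times the probability that a cut is violated at an average of subsequent centroids. This probability can be small if a few cuts are violated by a large amount. We control the largest violation by a hierarchy of $O(1/\alpha)$ Frank–Wolfe procedures. Each of them either reduces it by a factor $\varepsilon^{\Theta(\alpha)}$ or finds a distribution whose cuts are violated with probability at least about $\varepsilon^{\alpha}$.

Several tools are borrowed. The mixing argument in Lemma 6 is that of Ascolani, Lavenant and Zanella [1], and rejection by Poisson thinning comes from exact simulation [3]. Sampling of matrix entries goes back to [9]. Lemma 4 uses a PAC-Bayesian change of measure (cf. [18]). Randomized smoothing and its combination with Frank–Wolfe steps appear in [7, 15].

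Section 2 introduces the potential function, and Section 3 shows how to follow its centroid. Section 4 states the algorithm, and Section 5 proves (1.1). We write $u\circ v$ for the componentwise product and $\mathrm{KL}$ for relative entropy.

## 2. Volumetric potential function.

Until Theorem 2 we assume $\varepsilon\le1/20$. Put $L=\lceil C_0\ln(M/\varepsilon)\rceil$, where $C_0=O(1/\alpha)$ is sufficiently large. A quantity is *moderate* if it is at most $(L/\varepsilon)^{O(1)}$, with an absolute constant in the exponent. An event holds *with high probability* if it fails with probability at most $(ML/\varepsilon)^{O(1)}\exp(-L)$. Every randomized run will be cut off after $(ML/\varepsilon)^{O(1)}$ operations, so we may take union bounds over a run.

The basic task is to *test* a level $\lambda>0$, that is, to produce one of the following:

- (a) $p\in P$ with $\Lambda(p)\le(1+8\varepsilon)\lambda$;
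- (b) $x\in B$ with $f(x)\ge(1-5\varepsilon)\lambda e$.

We first remove the constraints that are very cheap to satisfy.

**LEMMA 1.** *With at most $M$ calls and $O(M^2)$ operations, one can find a set $S$ of constraints and block solutions $x^k$ with weights $\omega_k\ge0$ such that $\sum_k\omega_k\le\varepsilon$ and*

$$\sum_k\omega_kf_m(x^k)\ge\lambda\quad(m\notin S),\qquad \sum_{m\in S}f_m(x)\le\frac{2\lambda|S|L}{\varepsilon}\quad(x\in B).$$

*Proof.* Start with all constraints in $S$ and residual demands $r_m=\lambda$. While $S\neq\emptyset$, call the solver with the uniform price on $S$. If $\sum_{m\in S}f_m(\hat x)\le\lambda|S|L/\varepsilon$, stop; the last inequality of the lemma follows from $t\le1/2$. Otherwise give $\hat x$ the largest weight $\omega$ with $\omega f_m(\hat x)\le r_m$ on $S$. Reduce the demands accordingly and delete those that reach zero.

While $s/2<|S|\le s$, the total demand is at most $\lambda s$ and falls by at least $\lambda sL/2\varepsilon$ per unit of weight. The weight used in this range is thus at most $2\varepsilon/L$. There are at most $1+\log_2M\le L/2$ such ranges. $\square$

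If $f_m(x)\ge(1-4\varepsilon)\lambda$ on $S$, then $(1-\sum\omega_k)x+\sum\omega_kx^k$ satisfies (b). A price vector supported on $S$ also serves for (a). We therefore keep only the constraints in $S$ and write $M$ for their number, leaving $L$ unchanged. Set

$$Q=2ML/\varepsilon^2,\qquad\Omega=[1,2Q]^M,\qquad\beta=(\varepsilon/L)^4,\qquad n=\lceil4L/\varepsilon^2\rceil .$$

The *column* of $x\in B$ is $a=f(x)/\lambda Q$. By Lemma 1, every column has $e^Ta\le\varepsilon$. For $z\ge0$, let $F(z)$ be the maximum of $a^Tz$ over all columns.

Let $Y_s$ be a Poisson variable with mean $ns$. We penalize a violation of $a^Tz\le1$ by $\psi(a^Tz)$, where $\psi(s)=\mathbb E(Y_s-n)_+$. Differentiation gives

$$(2.1)\qquad\psi(0)=0,\qquad\psi'(s)=n\Pr(Y_s\ge n),\qquad s\psi''(s)=n^2\Pr(Y_s=n)\in[0,n^2].$$

By the Chernoff bound, $\psi(s)\le n\exp(-n\varepsilon^2/2)\le\exp(-L)$ for $s\le1-\varepsilon$. By Jensen's inequality, $\psi(s)\ge1$ for $s\ge1+\varepsilon$.

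Let $h(s)=s(1+\ln s)$. On $[1,2Q]$ we have $s\le h(s)\le Ls$, $0\le h'(s)\le L$ and $h''(s)=1/s$. Given columns $a_i$ with weights $\sigma_i\in[0,1]$, define

$$(2.2)\qquad U(z)=\frac{(Q-e^Tz)_+^2}{Q}+\sum_i\sigma_i\psi(a_i^Tz)+\beta\sum_mw_mh(z_m),\qquad w=e+\sum_i\sigma_ia_i .$$

The last term grows with the load on each coordinate. This keeps $U$ well conditioned even when many columns use the same coordinate.

Let $\mu$ be the probability measure on $\Omega$ with density proportional to $\exp(-U)$, and let $c$ be its centroid. Our *potential* is

$$\Phi=-\ln\Big(\frac1{\operatorname{vol}\Omega}\int_\Omega\exp(-U)\,dz\Big).$$

For two functions $U$ and $U'$, the definitions give

$$(2.3)\qquad\Phi'-\Phi=\mathbb E_{\mu'}(U'-U)+\mathrm{KL}(\mu'\|\mu).$$

Comparison with the zero function shows that $0\le\mathbb E_\mu U\le\Phi$.

We use the following standard facts. A real random variable with a log-concave density is at least its mean with probability at least $1/3$. It differs from its mean by more than $s$ standard deviations with probability at most $\exp(1-s)$ [17, Section 5]. Next, the Brascamp–Lieb inequality [5, Theorem 4.1] gives, for smooth $g$,

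$$(2.4)\qquad\operatorname{Var}_\mu g\le\mathbb E_\mu\sum_m\frac{z_m(\partial_mg)^2}{\beta w_m}.$$

This remains true when a linear function is added to $U$. Finally, any two probability measures satisfy

$$(2.5)\qquad\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu\exp g .$$

The *master problem* of a list of block solutions $x^i$ is to maximize $\min_m\sum_i\omega_if_m(x^i)$ over convex weights $\omega$.

**LEMMA 2.** *(i) Suppose that $U$ uses at most $M(L/\varepsilon)^3$ columns and that $\Phi>ML$. Then their master problem has value at least $(1-3\varepsilon)\lambda$.*

*(ii) If $\Phi\le ML$, then $w^Tc\le ML/\beta$ and $e^Tc\ge(1-\varepsilon)Q$.*

*Proof.* (i) If the value is smaller, or if there are no columns, some $p\in P$ has $Qa_i^Tp\le1-3\varepsilon$ for all $i$. On the unit cube $Qp+[1,2]^M\subset\Omega$ we then have $Q\le e^Tz\le2Q$ and $a_i^Tz\le1-\varepsilon$. There,

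$$U\le2\beta LQ+M(L/\varepsilon)^3(\exp(-L)+\beta L)\le3M .$$

Hence $\Phi\le3M+M\ln2Q\le ML$.

(ii) We have $\beta w^Tc\le\mathbb E_\mu U\le ML$. Jensen's inequality gives $(Q-e^Tc)_+^2\le QML\le\varepsilon^2Q^2$. $\square$

Adding a column increases $U$ pointwise. The next lemma relates the increase in $\Phi$ to the motion of the centroid.

**LEMMA 3.** *Let $U^0\le U^1\le\dots\le U^K$ be of the form (2.2), with $K\le\exp L$.*

*(i) Every convex combination of $c^0,\dots,c^K$ is the centroid of a log-concave measure $\nu$ with $\mathrm{KL}(\nu\|\mu^0)\le\Phi^K-\Phi^0$.*

*(ii) For $k<l$,*
$$\sum_m\frac{(c^l_m-c^k_m)^2}{\max(c^k_m,c^l_m)}\le\frac{2(\Phi^l-\Phi^k)}\beta .$$

*(iii) Choose an increasing sequence of indices separately for each $m$. The sum of $\big(\sqrt{c^l_m}-\sqrt{c^k_m}\big)^2$, over all $m$ and all consecutive chosen indices $k<l$, is $O(L^2\Phi^K/\beta)$.*

*Proof.* Consider the convex function $R(y)=\sup_v\{v^Ty-\ln\mathbb E_{\mu^0}\exp(v^Tz)\}$. For $y$ interior to $\Omega$ the supremum is attained. The corresponding measure $\nu\propto\exp(v^Tz)\mu^0$ is log-concave, has centroid $y$, and satisfies $\mathrm{KL}(\nu\|\mu^0)=R(y)$. By (2.5) and (2.3), $R(c^l)\le\mathrm{KL}(\mu^l\|\mu^0)\le\Phi^l-\Phi^0$. Convexity of $R$ gives (i).

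The Hessian of $R$ at $y$ is the inverse of the covariance matrix of $\nu$. By (2.4) it dominates $\beta\operatorname{diag}(1/y_m)$. Since $R$ and its gradient vanish at $c^0$, Taylor's formula gives (ii) for $k=0$. Other $k$ are treated in the same way.

For (iii) we use Rademacher–Menshov chaining. Split each chosen interval into $O(L)$ dyadic intervals and apply the Cauchy–Schwarz inequality. A coordinate uses each dyadic interval at most once. Since $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/\max(s,s')$, part (ii) bounds the contribution of all dyadic intervals of one length by $2\Phi^K/\beta$. There are $O(L)$ lengths. $\square$

We now give two lower bounds on the increase in $\Phi$. In the first, the point $y$ may depend on the batch in any way.

**LEMMA 4.** *Let $b$ columns be drawn independently from a distribution $\mathcal C$ and added to $U$ with weight 1, giving $U^0$. With probability at least $1-\exp(-L)$, the following holds for every continuation $U^0\le\dots\le U^K$ as in Lemma 3 and every convex combination $y$ of $c^0,\dots,c^K$:*

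$$\Phi^K-\Phi\ge\frac b6\Pr_{a\sim\mathcal C}(a^Ty\ge1+\varepsilon)-L .$$

*Proof.* Put $v(z)=\Pr_{a\sim\mathcal C}(a^Tz\ge1+\varepsilon)$. For fixed $z$,

$$\mathbb E_a\exp(-\psi(a^Tz))\le1-v(z)/2\le\exp(-v(z)/2).$$

So $\mathbb E_\mu\exp\big(bv(z)/2-\sum_{i=1}^b\psi(a_i^Tz)\big)$ has expectation at most 1 over the batch. By Markov's inequality it is at most $\exp L$ with the stated probability. In that case

$$\ln\mathbb E_{\mu^0}\exp(bv/2)\le\Phi^0-\Phi+L .$$

Take $\nu$ from Lemma 3(i), with centroid $y$. Inequality (2.5) gives $(b/2)\mathbb E_\nu v\le\Phi^K-\Phi+L$. If $a^Ty\ge1+\varepsilon$, log-concavity gives $\nu(a^Tz\ge1+\varepsilon)\ge1/3$. Thus $\mathbb E_\nu v\ge\frac13\Pr(a^Ty\ge1+\varepsilon)$. $\square$

**LEMMA 5.** *Adding one column $a$ with weight 1 increases $\Phi$ by at least $\beta a^Tc/16$.*

*Proof.* Let $\Delta$ be the increase and $c'$ the new centroid. Put $s=a^Tc$ and $s'=a^Tc'$. By (2.3), $\Delta\ge\beta s'$, which suffices if $s'\ge s/2$. Otherwise the Cauchy–Schwarz inequality, $a\le e$ and Lemma 3(ii) give

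$$s^2/4\le(s-s')^2\le(s+s')\,2\Delta/\beta\le4s\Delta/\beta.\qquad\square$$

## 3. Tracking the centroid.

A single evaluation of $U$ would take about $M^2$ operations, so we sample from $\mu$ without evaluating it. All weights $\sigma_i$ equal 1, except for a common weight on the batch being inserted. We keep two structures:

- for each $m$, prefix sums that let us draw $i$ with probability proportional to $\sigma_ia_{im}$;
- for each $i$, a binary tree that stores $a_i^Tq$ and lets us draw $m$ with probability proportional to $a_{im}q_m$, where $q$ is a vector of scales.

A draw takes $O(L)$ operations. For $\bar z\in\Omega$, define the box $I=I_1\times\dots\times I_M$ by

$$(3.1)\qquad I_m=\big\{s\in[1,2Q]\ \big|\ |\sqrt s-\sqrt{\bar z_m}|\le4L/\sqrt{\beta w_m}\big\}.$$

The ratio of the endpoints of $I_m$ is at most the moderate number $r=(1+8L/\sqrt\beta)^2$. The length $|I_m|$ is at most a moderate multiple of $\sqrt{\bar z_m/w_m}$.

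**LEMMA 6.** *Suppose that each ratio $q_m/\max I_m$ is at least 1 and is moderate. Then the restriction $\pi$ of $\mu$ to $I$ can be sampled to total variation error $\exp(-L)$. The expected number of operations is a moderate multiple of $w^T\bar z$.*

*Proof.* We run the Gibbs sampler from the uniform distribution on $I$. Each step picks a uniformly random coordinate and redraws it from its conditional law under $\pi$.

*Number of steps.* We follow [1]. Write $U=V+\sum_mU_m$ with $U_m=\beta w_mh(z_m)$. The function $V$ is convex. By (2.1) and $a_{im}\le a_i^Tz/z_m$, it satisfies $\partial_m^2V\le n^2w_m/z_m$, while $U_m''=\beta w_m/z_m$.

Put $\gamma=\beta/(2n^2r)$. For $z,z'\in I$, let $z^{(m)}$ be obtained from $z$ by replacing $z_m$ with $(1-\gamma)z_m+\gamma z'_m$. With this $\gamma$, the strong convexity of $U_m$ absorbs the second-order term of $V$:

$$U(z^{(m)})-U(z)\le\gamma\,\partial_mV(z)(z'_m-z_m)+\gamma\big(U_m(z'_m)-U_m(z_m)\big).$$

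Summing over $m$ and using the convexity of $V$, we obtain

$$(3.2)\qquad\sum_m\big(U(z^{(m)})-U(z)\big)\le\gamma\big(U(z')-U(z)\big).$$

Let $\nu$ be the current law; its density is positive and continuous on $I$. Take $z\sim\nu$ and $z'=T(z)$, where $T$ is the increasing triangular (Knothe–Rosenblatt) map from $\nu$ to $\pi$. Let $\nu_m$ be the law of $z^{(m)}$. Changes of variables give

$$\mathrm{KL}(\nu_m\|\pi)=\mathrm{KL}(\nu\|\pi)+\mathbb E\big[U(z^{(m)})-U(z)-\ln(1-\gamma+\gamma\,\partial_mT_m)\big],$$

$$0=\mathrm{KL}(\nu\|\pi)+\mathbb E\big[U(z')-U(z)-\textstyle\sum_m\ln\partial_mT_m\big].$$

By (3.2) and the concavity of $\ln$, $\sum_m\mathrm{KL}(\nu_m\|\pi)\le(M-\gamma)\mathrm{KL}(\nu\|\pi)$.

The measures $\nu_m$ and $\nu$ have the same marginal on the coordinates other than $m$. Among measures with that marginal, the Gibbs update of coordinate $m$ has the least relative entropy. By the convexity of relative entropy, one step therefore multiplies it by at most $1-\gamma/M$. Initially it is at most $\max U\le\exp L$. By Pinsker's inequality, $\lceil4ML/\gamma\rceil$ steps suffice. It remains to perform an update of coordinate $m$, to error $\exp(-3L)$, at a moderate multiple of the cost $w_m\bar z_m$.

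*Estimating a derivative.* For a column $a_i$, simulate a Poisson process of rate $a_i^Tq$ on $[0,n]$. Mark each point with an index $k$ drawn proportionally to $a_{ik}q_k$, and keep it with probability $z_k/q_k$. Stop as soon as $n$ points have been kept. By (2.1), this happens with probability $\psi'(a_i^Tz)/n$. The expected cost is moderate, because $q_k/z_k$ is moderate.

Draw $i$ proportionally to $\sigma_ia_{im}$ and multiply the indicator of this event by $n(w_m-1)$. Add the partial derivatives of the first and last terms of (2.2), which are explicit if we maintain $e^Tz$. The result is an unbiased estimate $\zeta$ of $\partial_mU(z)$ with $|\zeta|\le g:=2nw_m$.

*Sampling on a short interval.* Let $u(s)$ be $U$ as a function of coordinate $m$. Let $J\subset I_m$ have left endpoint $s_0$ and length at most $1/g$. Propose $s$ uniformly in $J$, and draw a Poisson process of rate $2g$ on $[s_0,s]$. At each of its points compute a fresh $\zeta$, and reject with probability $(g+\zeta)/2g$. The proposal survives with probability $\exp(u(s_0)-u(s)-g(s-s_0))$.

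Accept a survivor with probability $\exp(g(s-s_0)-1)$. The overall acceptance probability is $\exp(u(s_0)-u(s)-1)\ge\exp(-2)$. We thus sample the conditional law on $J$ exactly, using $O(1)$ estimates in expectation.

*Sampling on $I_m$.* Divide $I_m$ into $K=\lceil2g|I_m|\rceil$ equal cells. With probability $1/2$ do nothing. Otherwise choose a side at random and, if there is a neighboring cell on that side, resample within the union of the two cells.

The cell index is a birth-and-death chain, reversible for the cell masses. These masses form a log-concave sequence in which adjacent terms differ by a factor less than 2. Hence the drift of the chain is nonincreasing in the index.

Couple the chain to a stationary copy, letting a fair coin decide which copy is updated. Until they meet, their distance is a supermartingale in $[0,K]$ that changes by $\pm1$ with probability at least $1/6$. They meet in expected time $O(K^2)$. So $O(K^2L)$ steps, followed by a resampling within the final cell, give the required accuracy. Finally, $K^2$ is at most a moderate multiple of $w_m\bar z_m$. $\square$

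The box $I$ must contain nearly all the mass of $\mu$. We ensure this by raising the weight of a new batch gradually.

**LEMMA 7.** *There are a moderate number $A_0$ and a procedure* INSERT *that adds a batch of columns with weight 1 and maintains a vector $\hat c\in\Omega$. With high probability, the following hold as long as $\Phi\le ML$.*

*(i) Initially and after every insertion, $\exp(-\varepsilon)c\le\hat c\le\exp(\varepsilon)c$.*

*(ii) The total $\ell_1$-distance $X$ travelled by $\hat c$ is at most $A_0M$.*

*(iii) Inserting a batch with sum $\ell$ costs an expected $A_0M(1+\sqrt{\ell^Tc})$ operations, where $c$ is the centroid before the insertion. Initialization costs an expected $A_0M$ operations. Maintaining the sampling structures for $N$ columns costs $O(NML)$ in total.*

*Proof.* Let $H$ be the function added to $U$ by the batch. Then

$$\beta\ell^Tz\le H(z)\le2n\ell^Tz,\qquad0\le\partial_mH\le2n\ell_m .$$

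Consider $U+\sigma H$ for $\sigma\in[0,1]$, with centroid $c(\sigma)$ and $w(\sigma)=w+\sigma\ell$. The derivative of $\mathbb E_\sigma H$ is $-\operatorname{Var}_\sigma H\le0$. Hence $\ell^Tc(\sigma)\le(2n/\beta)\ell^Tc$. By (2.4),

$$\operatorname{Var}_\sigma H\le\frac{4n^2\ell^Tc(\sigma)}{\beta\sigma}\le\frac{K^2}\sigma,\qquad\text{where }K=1+\Big\lceil\sqrt{16n^3\ell^T\hat c}\,/\beta\Big\rceil .$$

We pass through the $K$ stages $\sigma=(k/K)^2$, $k=1,\dots,K$. Since $K^2\ge\ell_m$, no $w_m$ grows by a factor more than 4 in one stage. Moreover, $dc_m/d\sigma=-\operatorname{Cov}_\sigma(z_m,H)$, and (2.4) gives $\operatorname{Var}_\sigma z_m\le c_m(\sigma)/\beta w_m(\sigma)$. Therefore

$$\Big|\frac{d\sqrt{c_m}}{d\sigma}\Big|\le\frac K{2\sqrt{\sigma\beta w_m(\sigma)}} .$$

In one stage, $\sqrt{c_m}$ thus changes by at most $2/\sqrt{\beta w_m}$, with $w_m$ taken at the end of the stage.

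By the log-concave tail bound, a sample from any stage satisfies $|\sqrt{z_m}-\sqrt{c_m}|\le L/\sqrt{\beta w_m}$ for all $m$ with high probability. Use a sample from the preceding stage as $\bar z$ in (3.1). The box then contains the new centroid and all but $O(M\exp(-L))$ of the new measure. Lemma 6 supplies the next sample. Its cost is a moderate multiple of $M$, because $w^T\bar z\le rw^Tc\le rML/\beta$ by Lemma 2(ii). Before any column is inserted, symmetry and Lemma 2 give $c_m\le L/\beta$, so $\bar z=e$ serves.

We must also maintain $q$. Initially, and whenever $q_m$ falls outside $[\max I_m,\Gamma^2\max I_m]$, set $q_m=\Gamma\max I_m$. Between two such resets $c_m$ changes by a factor at least $\Gamma/r$. If $\Gamma\ge4r$, the squared change of $\sqrt{c_m}$ is then at least $\Gamma/4r$. Apply Lemma 3(iii) to the sequence of all stages of all insertions. For a suitable moderate $\Gamma$, there are at most $M$ resets. Each costs $O(NL)$ operations.

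At the end of an insertion, average a moderate number of independent samples. By Hoeffding's inequality on $I$, the average $\tilde c$ satisfies $|\ln\tilde c_m-\ln c_m|\le\varepsilon/8$ for all $m$ with high probability. Initially set $\hat c=\tilde c$. Later, replace $\hat c_m$ by $\tilde c_m$ only if their logarithms differ by more than $\varepsilon/2$. This proves (i) and (iii).

Between two settings of $\hat c_m$, the value $\ln c_m$ changes by at least $\varepsilon/4$. The change of $\hat c_m$ is therefore $O(\varepsilon^{-2})$ times the squared change of $\sqrt{c_m}$. Lemma 3(iii) gives (ii). $\square$

## 4. The approximation algorithm.

The algorithm has levels $j=0,\dots,D$. Set

$$\tau_0=2(32A_0L/\beta)^2,\qquad G=2\tau_0,\qquad\rho=\frac\varepsilon{40G},\qquad\delta=(\varepsilon/\tau_0)^{1/D},\qquad\tau_j=\delta^j\tau_0 .$$

Thus $\tau_D=\varepsilon$. Since $\tau_0$ is moderate, we can choose $D=O(1/\alpha)$ so that $1/\delta\le(L/\varepsilon)^{\alpha/2}$.

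Let $A$ be a moderate number, independent of $D$, that exceeds a sufficiently large absolute power of $GL/\varepsilon$. The batch sizes and step lengths are

$$b_1=A^4,\qquad b_{j+1}=b_j^3,\qquad\theta_j=(Ab_{j+1})^{-1/2}.$$

We require $t\le1/b_{D+1}$, which implies $20Gt\le\theta_j\varepsilon$ for $1\le j\le D$. We also assume $M\ge b_{D+1}$; smaller problems are handled in Theorem 2.

For $z>0$, let $a(z)$ be the column returned by $\mathcal{ABS}(z/e^Tz,t)$. We say that $z$ *passes check $j$* if $a(z)^Tz\le(1-t)(1+3\varepsilon+\tau_j)$. Then

$$(4.1)\qquad F(z)\le1+3\varepsilon+\tau_j\ \text{ if }z\text{ passes},\qquad a(z)^Tz\ge1+3\varepsilon+0.9\tau_j\ \text{ if it fails}.$$

Let $\xi_m=\exp(\rho\eta_m)$, where the $\eta_m$ are independent with density $\frac{15}{16}(1-s^2)^2$ on $[-1,1]$. This is the density of the median of five uniform variables. Let $\mathcal C(u)$ be the law of $a(u\circ\xi)$. It is well defined because the solver is memoryless.

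The density of $\eta_m$ has Fisher information 10. Integrating the score along a segment and applying the Cauchy–Schwarz inequality gives

$$(4.2)\qquad d_{TV}(\mathcal C(u),\mathcal C(u'))\le\frac2\rho\,\|\ln u-\ln u'\|_2 .$$

The two procedures below share the function $U$, the estimate $\hat c$, and the distance counter $X$ of Lemma 7.

```
ADD(batch):
    INSERT(batch)
    while ĉ fails check 0 do
        INSERT(the column returned by that check)

FIND(j):
    if j = 0 then return ĉ
    repeat                                        (one phase)
        X₀ := X;  u := FIND(j−1)
        loop
            if u passes check j then return u
            y := FIND(j−1)
            if X − X₀ > b_{j+1} then leave the loop
            draw b_j independent columns a_i from C(u) and ADD them
            if the average of the a_iᵀy is at most 1 + 3ε + τ_j/2
                then u := (1 − θ_j)u + θ_j y      (a move)
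                else keep u                       (a stay)
```

**Algorithm $\mathcal A(\lambda)$.**

1. Start with no columns, call ADD on the empty batch, and call FIND($D$). Cut the run off after $N_0=30DML/\delta$ solver calls or $C_1N_0ML$ operations, where $C_1$ is a large absolute constant.
2. If a vector $y$ with $e^Ty\ge(1-2\varepsilon)Q$ was returned, output $p=y/e^Ty$.
3. Otherwise solve the master problem of all block solutions seen, to relative accuracy $\varepsilon$. If the weights found have value at least $(1-4\varepsilon)\lambda$, output the corresponding point. If not, report failure.

Step 3 uses the algorithm of [14]. With high probability, it solves an explicit $M\times N$ covering program to relative accuracy $\varepsilon$ in $O(MN+(M+N)\varepsilon^{-2}\ln MN)$ operations. This is $O(N_0ML)$, since $M\ge b_{D+1}\ge\varepsilon^{-2}$.

Every output is correct. In step 2, (4.1) gives

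$$\Lambda(p)=\frac{\lambda QF(y)}{e^Ty}\le\frac{1+4\varepsilon}{1-2\varepsilon}\lambda\le(1+8\varepsilon)\lambda,$$

which is (a). An output of step 3 yields (b), by concavity and Lemma 1.

## 5. Analysis of the approximation algorithm.

We bound the number of moves in Lemma 8 and the number of stays in Lemma 9. Theorem 1 combines these bounds across the levels, and Theorem 2 adds a search over $\lambda$.

We analyze the run up to the first insertion, if any, whose completion would make $\Phi>ML$. With high probability the conclusions of Lemmas 4 and 7 hold throughout this part of the run, and we assume that they do.

By induction on $j$, an output $y$ of FIND($j$) is a convex combination of values held by $\hat c$ *during that call*. It also satisfies $F(y)\le1+3\varepsilon+\tau_j\le G$. By convexity, every iterate $u$ has $F(u)\le G$.

In each iteration $y$ is fixed before the batch is drawn, and $a_i^Ty\in[0,G]$. By Hoeffding's inequality, we may further assume that each batch average is within $\varepsilon/10$ of its expectation. For $a\sim\mathcal C(u)$ this gives

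$$(5.1)\qquad\mathbb E\,a^Ty\le1+3\varepsilon+0.6\tau_j\ \text{ at a move},\qquad\mathbb E\,a^Ty\ge1+3\varepsilon+0.4\tau_j\ \text{ at a stay}.$$

**LEMMA 8.** *A phase at level $j$ contains fewer than $T_j=\lceil40G/(\theta_j\varepsilon)\rceil$ moves.*

*Proof.* Write $\theta=\theta_j$, $T=T_j$ and $\varphi(u)=\mathbb E\,F(u\circ\xi)$. Then $0\le\varphi(u)\le2G$ at every iterate. Consider a move from $u$ to $u'$, and let $a'=a(u'\circ\xi)$. The guarantee of the solver gives

$$F(u'\circ\xi)\le a'^T(u'\circ\xi)+2tG\le(1-\theta)F(u\circ\xi)+\theta(a'^Ty+2\rho G)+2tG .$$

Since $u$ failed check $j$, we have $\varphi(u)\ge1+3\varepsilon+0.9\tau_j-\rho G$. Take expectations, and use (4.2) to pass from $\mathcal C(u')$ to $\mathcal C(u)$ in (5.1). With $d=\|\ln u'-\ln u\|_2$, we obtain

$$\varphi(u')-\varphi(u)\le\theta\Big(-0.3\tau_j+3\rho G+\frac{2Gd}\rho\Big)+2tG\le\theta\Big(-\frac\varepsilon{10}+\frac{2Gd}\rho\Big).$$

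If the phase had $T$ moves, summation over them would give

$$(5.2)\qquad\theta\sum d\ge\rho .$$

The points $u$ and $y$ used in these moves are convex combinations of values of $\hat c$ along a path of $\ell_1$-length at most $b_{j+1}$. They therefore lie in a box inside $\Omega$ whose side lengths $s_m$ sum to at most $b_{j+1}$. One move changes $\ln u_m$ by at most $\theta s_m$.

One move also decreases $\ln u_m$ by at most $2\theta$, and $0\le\ln u_m\le L$. Hence the total variation of $\ln u_m$ over $T$ moves is at most $4\theta T+L$. It follows that $\sum d^2\le\theta b_{j+1}(4\theta T+L)$. By the Cauchy–Schwarz inequality and $\theta^2b_{j+1}=1/A$,

$$\theta\sum d\le\sqrt{\theta T(4\theta T+L)/A}.$$

Since $\theta T\le41G/\varepsilon$, the choice of $A$ makes the right side less than $\rho$. This contradicts (5.2). $\square$

Call a stay *repeated* if the preceding iteration of the same phase was also a stay.

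**LEMMA 9.** *Over all calls at level $j$, there are at most $20ML/(\delta b_j)$ repeated stays.*

*Proof.* At a stay, every column satisfies $a^Ty\le1+3\varepsilon+\tau_{j-1}$. Together with (5.1), this gives

$$\Pr_{a\sim\mathcal C(u)}(a^Ty\ge1+3\varepsilon)\ge0.4\,\tau_j/\tau_{j-1}=0.4\,\delta .$$

Let $y^\circ$ be the convex combination of true centroids that has the same coefficients as $y$. By Lemma 7(i), $a^Ty\ge1+3\varepsilon$ implies $a^Ty^\circ\ge1+\varepsilon$.

If the stay is repeated, the preceding batch at level $j$ was drawn from the same law $\mathcal C(u)$. It was inserted before the call that produced $y$. Lemma 4 therefore applies to that batch and to $y^\circ$. From just before the preceding batch to just before the present one, $\Phi$ grows by at least

$$\delta b_j/15-L\ge\delta b_j/20 .$$

For a fixed level these time intervals are disjoint, and $0\le\Phi\le ML$. $\square$

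**THEOREM 1.** *Suppose that the solver is memoryless, $t\le1/b_{D+1}$ and $M\ge b_{D+1}$. Then Algorithm $\mathcal A(\lambda)$ uses at most $N_0=30DML/\delta$ coordination steps and $O(N_0ML)$ operations, and it completes the test of $\lambda$ with probability at least $1/2$.*

*Proof.* The bounds on steps and operations hold by construction. We show that the analyzed part of the run is unlikely to be cut off.

Put $W=ML/\delta$, and let $n_j$ be the number of calls of FIND($j$). We claim that

$$(5.3)\qquad n_j\le21W/b_{j+1},\qquad j=D,\dots,0 .$$

This holds for $n_D=1$. Assume it for some $j\ge1$. A phase is abandoned only after $X$ has grown by more than $b_{j+1}$. By Lemma 7(ii), the number of phases at level $j$ is at most

$$n_j+A_0M/b_{j+1}\le AW/b_{j+1}.$$

Apart from repeated stays, Lemma 8 shows that a phase makes at most $2T_j+3\le A\sqrt{b_{j+1}}$ calls to level $j-1$. Since $\sqrt{b_{j+1}}\ge A^2b_j$, Lemma 9 gives

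$$n_{j-1}\le\frac{A^2W}{\sqrt{b_{j+1}}}+\frac{20W}{b_j}\le\frac{21W}{b_j}.$$

This proves (5.3). Level $j$ draws at most $n_{j-1}$ batches, so all batches together contain at most $21DW$ columns.

Next consider the single columns inserted by ADD. By (4.1) and Lemma 7(i), each has $s=a^Tc\ge\tau_0/2$. Lemma 5 gives $\sum s\le16ML/\beta$. There are thus at most $M$ such columns, and the expected cost of inserting them is at most

$$\sum2A_0M\sqrt s\le\frac{2A_0M}{\sqrt{\tau_0/2}}\sum s\le M^2 .$$

Level $j\ge1$ makes at most $n_{j-1}\le W$ checks. Check 0 is made once initially and once after each insertion. The total number of solver calls is therefore less than $N_0$.

Before a batch is inserted, $\hat c$ has passed check 0. The sum $\ell$ of a batch at level $j$ hence satisfies $\ell^Tc\le2Gb_j$. By Lemma 7(iii), its insertion costs an expected $A_0M(1+\sqrt{2Gb_j})\le Mb_j$ operations. All remaining work is $O(N_0ML)$. For large $C_1$, Markov's inequality shows that the operation limit is reached in the analyzed part with probability at most $1/4$.

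If neither limit is reached there, one of two cases occurs.

- FIND($D$) returns $y$ while $\Phi\le ML$. Lemmas 2(ii) and 7(i) give $e^Ty\ge(1-2\varepsilon)Q$, so step 2 succeeds.
- Columns already obtained would make $\Phi>ML$. Since $N_0\le M(L/\varepsilon)^3$, Lemma 2(i) shows that the master problem has value at least $(1-3\varepsilon)\lambda$. Whatever happens afterwards, step 2 succeeds or step 3 succeeds with high probability.

The exceptional events have total probability less than $1/2$. $\square$

**THEOREM 2.** *For every $\alpha\in(0,1)$ there is a constant $C=2^{O(1/\alpha)}$ with the following property. Let $\varepsilon\in(0,1/2]$, and let $\mathcal{ABS}(p,t)$ be a memoryless block solver with $0\le t\le(\varepsilon/\ln M)^C$. A randomized algorithm, whose output is always correct, solves $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ in an expected*

$$O(M\varepsilon^{-\alpha}\ln^3M+\varepsilon^{-C})$$

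*coordination steps and an expected*

$$O(M^2\varepsilon^{-\alpha}\ln^4M+\varepsilon^{-C})$$

*operations. The implied constants depend only on $\alpha$.*

*Proof.* Here $M$ is again the original number of constraints. We have $b_{D+1}=(L/\varepsilon)^{O(3^D)}$, so $t\le1/b_{D+1}$ for a suitable $C$.

To test a level, apply Lemma 1. If $S$ is empty, (b) is immediate. If $|S|\ge b_{D+1}$, repeat Algorithm $\mathcal A$ until it succeeds, which takes at most two attempts in expectation.

If $0<|S|<b_{D+1}$, solve the reduced problem and its dual to accuracy $\varepsilon$ by the algorithm of [11]. Either its primal solution has value at least $(1-4\varepsilon)\lambda$, or its dual solution satisfies (a). This takes $(L/\varepsilon)^{O(3^D)}$ steps and $M(L/\varepsilon)^{O(3^D)}$ operations.

To start the search, call the solver on each unit price vector, as in [11]. Let $x^{(m)}$ be the answers and $v=\min_mf_m(x^{(m)})$. The average of the $x^{(m)}$ has value at least $v/M$, and one of the unit prices has $\Lambda\le2v$.

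Now repeatedly test the geometric mean of the best lower and upper bounds. If their ratio is $\kappa$, a test reduces it to at most $(1+8\varepsilon)\sqrt\kappa$. After $O(L)$ tests the ratio is $1+O(\varepsilon)$. Running the whole procedure with a small constant multiple of $\varepsilon$ therefore solves both problems.

In expectation, the totals are

$$O\big(ML^2(L/\varepsilon)^{\alpha/2}\big)+(L/\varepsilon)^{O(3^D)}\quad\text{steps}$$

and

$$O\big(M^2L^3(L/\varepsilon)^{\alpha/2}\big)+M(L/\varepsilon)^{O(3^D)}\quad\text{operations}.$$

In the leading terms, powers of $\ln(1/\varepsilon)$ are absorbed by $\varepsilon^{-\alpha/2}$. For the other terms, use $ab\le a^2+b^2$ and the fact that every fixed power of $L$ is $O(M+1/\varepsilon)$. $\square$

**REMARK 1.** The max-min form is essential to Lemma 2(i). There $a_i^Tz\le1$ on the comparison cube, which makes the load-dependent term of (2.2) cheap. Our proof does not cover the min-max problem. It also leaves open whether the theorem holds with $t=\Theta(\varepsilon)$, and whether $\varepsilon^{-\alpha}$ can be replaced by a power of $\ln(1/\varepsilon)$ while the additive term remains polynomial.
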